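\documentclass[a4paper,aps,prl,onecolumn,nofootinbib]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The paradox in community detection: an exact threshold and its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent Radicchi observed that common algorithms find communities less easily when internal and external degrees are positively correlated, although such communities are better defined. We ask whether this effect belongs to the algorithms or to the networks, in sparse random graphs with two equal groups and prescribed degrees. When the links of each node are made internal or external by an urn with correlation parameter $-1<r\le 1/3$, and total degrees are concentrated around a sufficiently large mean $\Sigma$, we determine the detectability threshold exactly. It is asymptotic to $(1+r)\sqrt{\Sigma}$: a polynomial-time algorithm succeeds above it, and every estimator fails at or below it. In this range the paradox is a property of the networks. At maximal positive correlation it reverses. If the total degree of a node determines its internal degree by a known rule, communities are detectable in polynomial time as soon as the graph is above its percolation threshold, whatever the difference between average internal and external degrees.
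\end{abstract}

\maketitle

\noindent Many networks contain groups of nodes that are linked more to each other than to the rest of the graph, and many algorithms have been designed to find them~\cite{GN,Fortunato}. Their limits are best understood in the block model with two groups and independent Poisson internal and external degrees. If $\Delta$ and $\Sigma$ are the difference and the sum of the two average degrees, the groups can be detected exactly when $\Delta>\sqrt{\Sigma}$. This was predicted in~\cite{Decelle,NN} and proved in~\cite{MNS1,MNS2,Massoulie}. There are related results for degree-corrected~\cite{GLM} and degree-regular~\cite{BMR,Bowen} models, in which the links of a node are still internal or external independently, in the limit of large size. Radicchi~\cite{Radicchi} removed this independence and found a paradox. Positive correlation between internal and external degrees makes communities better defined, yet it raised the threshold of the two algorithms he tested. Negative correlation appeared to lower the threshold to zero. His evidence was heuristic and numerical, and it left open what the best algorithm can do. In this paper we prove three results. The first is an algorithm for a general joint law of the two degrees, with an explicit condition for success. The second shows that this condition is the exact threshold, for all estimators, in urn ensembles with large concentrated degrees and correlation parameter $-1<r\le1/3$. There the threshold grows as $(1+r)\sqrt\Sigma$, so the paradox is real. The third shows that the maximally correlated ensemble, which is the hardest one in~\cite{Radicchi}, has no detectability threshold at all once $\Sigma>1$.

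\

\noindent We use the ensemble of~\cite{Radicchi}, without conditioning on connectedness. There are $n=2N$ nodes, in two groups of size $N$ with labels $\sigma_v=\pm1$. Both groups carry the same list of pairs $(k_i^{in},k_i^{out})$, $i\le N$. Internal half-edges are paired uniformly within each group, and external half-edges are paired uniformly across the groups. Loops and multiple edges are allowed. Nodes receive random names, and the observer sees the graph and knows the list. As $N\to\infty$, the empirical law of the list converges, together with its first moments, to a law $P$ with finite second moments. Averages over $P$ are written $\av{\cdot}$, and
\[
a=\av{k_{in}}>0,\quad b=\av{k_{out}}>0,\quad \Sigma=a+b,\quad \Delta=a-b,\quad \xi=\av{k_{in}k_{out}},\quad k=k_{in}+k_{out}.
\]
We use the standard fact that such a graph converges locally in probability to a branching tree, in which a node reached through an internal (external) edge has law $P$ biased by $k_{in}$ ($k_{out}$); see~\cite{Hofstad} for the method. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

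The overlap of an estimate $\hat\sigma\in\{\pm1\}^n$ is $|\hat\sigma\cdot\sigma|/n$. Communities are \emph{detectable} if, for every $\eps>0$, some randomized polynomial-time algorithm has overlap at least a positive constant with probability at least $1-\eps$, for all large $N$. They are \emph{undetectable} if the overlap of every estimator, efficient or not, tends to zero in probability.

Two simple criteria will be used. First, \emph{it suffices for detection to compute a subspace of bounded dimension on which the projection of $\sigma$ has squared norm at least a constant times $n$.} Indeed, a uniform vector $x$ of norm $\sqrt n$ in this subspace has $|x\cdot\sigma|\ge c n$ with probability $1-\eps$, for some $c>0$. Set to zero the entries larger than $2/c$ in modulus, and draw independent signs with means $cx_v/2$. Their overlap is at least $c^2/4-o(1)$ w.h.p. Second, if $\sigma'$ is an independent sample from the posterior law of $\sigma$, Cauchy--Schwarz gives for every estimator
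\begin{equation}
\frac{\big[\E(\hat\sigma\cdot\sigma)^2\big]^2}{n^2}\le \E\sum_{u,v}\E[\sigma_u\sigma_v\mid \text{data}]^2=\E(\sigma\cdot\sigma')^2 .
\label{eq:replica}
\end{equation}
So communities are undetectable if $\sigma\cdot\sigma'/n\to0$ in probability.

\

\noindent We begin with a condition for detection that applies to every $P$. Define
\begin{equation}
B=\begin{pmatrix}\av{k_{in}(k_{in}-1)}/a & \xi/\sqrt{ab}\\ \xi/\sqrt{ab} & \av{k_{out}(k_{out}-1)}/b\end{pmatrix},\qquad
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad w=\begin{pmatrix}\sqrt a\\ \sqrt b\end{pmatrix}.
\label{eq:B}
\end{equation}
In the limiting tree, the mean number of non-backtracking walks of length $\ell$ from the root is $w^TB^{\ell-1}w$. If each walk is weighted by the product of the labels at its ends, the mean is $\kappa_\ell=w^TJ(BJ)^{\ell-1}w$. Let $\rho$ be the largest eigenvalue of $B$, and let $\lambda=\limsup|\kappa_\ell|^{1/\ell}\le\rho$.

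If $w$ is not an eigenvector of $BJ$, then $\lambda$ is the spectral radius of $BJ$. This is because $JBJ$ is symmetric, so that $\kappa_{\ell+1},\kappa_{\ell+2},\kappa_{\ell+3}$ are the entries of the form $J(BJ)^\ell$ in the basis $w,BJw$. If instead $BJw=\lambda_0w$, then $\kappa_\ell=(w^TJw)\lambda_0^{\ell-1}$. These two descriptions show that $\lambda$ is lower semicontinuous in $(B,w)$.

\begin{theorem}\label{th:alg}
If $\lambda^2>\rho$, communities are detectable.
\end{theorem}

The algorithm uses a matrix of walk counts, as in~\cite{Massoulie}. We do not locate its eigenvalues. We only show that boundedly many of them lie outside the range allowed on a tree.

{\it Proof.} Note that $\rho>1$. Call a node \emph{active} if its degree is at most $K$. Counting only walks on active nodes replaces $(B,w)$ by a truncated pair that converges to it as $K\to\infty$. Let $\lambda_K$ be the corresponding growth rate. Fix $K$, $\rho_1>\rho$ and $\eps>0$ with $\lambda_K>(1+\eps)\sqrt{\rho_1}$. For an integer $\ell$, put
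\[
L=(1+\eps)^\ell,\qquad R=(\ell+1)L\rho_1^{\ell/2}.
\]
An active node is \emph{good} if, for every $j\le\ell$, it starts at most $L\rho_1^j$ non-backtracking walks of length $j$ on active nodes. Let $H_{uv}$ be the number of non-backtracking walks of length $\ell$ from $u$ to $v$ on good nodes. The matrix $H$ is symmetric, $\|H\|\le K^\ell$, and each node lies on at most $(\ell+1)K^\ell$ walks of length $\ell$ on active nodes.

On any tree, $\|H\|\le R$. To see this, root the tree, and let $D_j(z)$ be the set of descendants of $z$ reached by $j$ steps on active nodes. Classifying walks by their highest node gives
\[
|x^THx|\le\sum_{j=0}^{\ell}\sum_{z\text{ good}}\ \sum_{u\in D_j(z)}|x_u|\sum_{v\in D_{\ell-j}(z)}|x_v|\le R\|x\|^2 .
\]
The last step is Cauchy--Schwarz, since for fixed $j$ the sets $D_j(z)$ are disjoint.

Few active nodes fail to be good. The active part of the limiting tree has bounded offspring, and its mean matrix has spectral radius less than $\rho_1$. Give the two edge types positive weights whose mean grows by a factor at most $\rho_1$ per generation, and let $Z_j$ be the weight of generation $j$. For $p\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|Z_{j+1}\|_p\le\rho_1\|Z_j\|_p+C_p\|Z_j\|_p^{1/2}$. Hence $\|Z_j\|_p\le C'_p\rho_1^j$, and the root is active but not good with probability $O(\ell L^{-p})$. Take $p$ with $(1+\eps)^p>K$. The number of walks per node lost by requiring goodness then tends to zero as $\ell\to\infty$. By local convergence, we can therefore fix $\ell$ such that w.h.p.
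\begin{equation}
|\sigma^TH\sigma|\ge4Rn .
\label{eq:signal}
\end{equation}
Let $\Pi$ project on the eigenvectors of $H$ with eigenvalues of modulus at least $2R$. Eq.~(\ref{eq:signal}) implies $\|\Pi\sigma\|^2\ge2Rn/K^\ell$. The theorem follows from our first criterion, Markov's inequality and the next lemma. \done

\begin{lemma}\label{lem:out}
For fixed $K,\ell,L,\rho_1$, the expectation of $\rank\Pi$ is bounded as $N\to\infty$.
\end{lemma}

{\it Proof.} We use, in several variables, the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}. Bowen~\cite{Bowen} applied that method to the degree-regular block model.

Cut each inactive node into inactive nodes of degree one. This changes neither the law of the pairing nor the nonzero part of $H$, and it leaves finitely many node types $t$. Let $n_t$ be the number of nodes of type $t$ in each group. Let $N_{in}$ and $N_{out}$ be the numbers of internal and external half-edges in each group.

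Let $f$ be a polynomial of degree at most $d\ge1$, with maximum modulus $\|f\|$ on $[-K^\ell,K^\ell]$. Whether a walk contributes to $H$ is decided by the boundedly many edges within distance $\ell$ of it. So $\tr f(H)$ is a linear combination, with coefficients independent of the $n_t$, of the numbers of embeddings of connected typed graphs with at most $Cd$ edges. Suppose such a graph has $v_t^\pm$ nodes of type $t$ and $e_\pm$ internal edges in the two groups, and $e_0$ external edges. With half-edges numbered, its expected number of embeddings is
\[
\frac{\prod_{t,\pm}n_t(n_t-1)\cdots(n_t-v_t^\pm+1)}{\prod_\pm\prod_{j<e_\pm}(N_{in}-2j-1)\ \prod_{j<e_0}(N_{out}-j)},
\]
provided $N_{in},N_{out}>2Cd$. For an integer $m$, put $x=1/m$, $y_t=n_t/m$, $y_{in}=N_{in}/m$ and $y_{out}=N_{out}/m$. A connected graph has at most one more node than it has edges. Hence $W(y,x)=x\,\E\tr f(H)$ is a ratio $\mathcal P/\mathcal Q$ of polynomials of degree $O(d)$, with
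\[
\mathcal Q=\prod_{j<Cd}\big(y_{in}-(2j+1)x\big)^2(y_{out}-jx).
\]

Let $y^*$ be the actual counts divided by $N$. Consider the box $0\le y_t-y_t^*\le1/d$, $0\le x\le x_0=1/(C_1d^3)$, where $C_1$ is a large integer. Since $a,b>0$, on this box $\mathcal Q$ stays within a constant factor of $\mathcal Q(y^*,0)$, and $|\partial_x\mathcal Q|=O(d^2)\mathcal Q$. Every choice of even counts $n_t$ defines an ensemble, and at the corresponding points of the box $|W|=O(\|f\|)$. Every point of the box is within $2x_0$ in each $y_t$, and within $x_0^2$ in $x$, of such a point.

By A.~Markov's inequality, a polynomial of degree $d$ bounded by one on an interval of length $l$ has derivative at most $2d^2/l$ there. So passing to the nearby point changes $\mathcal P$ by $O(d^3x_0)\max|\mathcal P|$, which is at most $\frac12\max|\mathcal P|$ if $C_1$ is large. Thus $\max|\mathcal P|=O(\|f\|)\mathcal Q(y^*,0)$. A second use of the same inequality gives $|\partial_xW|=O(d^5\|f\|)$.

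Multiply all the actual counts by an integer that tends to infinity. Local convergence and the bound on trees show that $W(y^*,0)=\int f\,d\nu$, for a measure $\nu$ of bounded mass supported in $[-R,R]$. Therefore
\[
\Big|\E\tr f(H)-N\int f\,d\nu\Big|=O(d^5\|f\|).
\]
We have proved this for $N\ge1/x_0$, and it is trivial for smaller $N$. Finally take a smooth $\chi\ge0$ that vanishes on $[-R,R]$ and equals one outside $(-2R,2R)$. Its Chebyshev coefficients decay faster than every power. Summing the last bound over the expansion gives $\E\rank\Pi\le\E\tr\chi(H)=O(1)$. \done

\

\noindent It remains to decide whether the condition of Theorem~\ref{th:alg} can be improved. The answer depends on the correlation, and we treat three regimes.

\

\noindent {\it Neutral and partial correlation}. To vary the correlation continuously, we use P\'olya--Eggenberger urns. Let the total degree $k$ have any law with mean $\Sigma$ that is supported in $|k-\Sigma|\le\Sigma^{2/3}$. Given a parameter $r$ and $0\le\Delta<\Sigma$, put
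\[
\rho=\frac{\av{k(k-1)}}{\Sigma},\qquad \theta=\frac\Delta\Sigma,\qquad p=\frac{1+\theta}2,\qquad \gamma=-\frac r{\rho+r}.
\]
The links of a node receive signs $\tau_1,\dots,\tau_k$, with $+1$ meaning internal. If $i$ of the first $j$ are internal, the next is internal with probability
\begin{equation}
p_j=\frac{p+i\gamma}{1+j\gamma}.
\label{eq:urn}
\end{equation}
We consider parameters for which these numbers lie in $[0,1]$. For $r\le1/3$ and $\Sigma$ large, this includes all $\Delta=O(\sqrt\Sigma)$. The resulting law $\pi_k$ is exchangeable, and two signs have correlation $c=-r/\rho$. It defines the law $P$ of the \emph{urn ensemble}, whose lists we take in the support of $P$.

For $r=0$ the signs are independent. For $r<0$ each node has its own beta-distributed preference, a form of overdispersion studied in~\cite{AU}. For $\Delta=O(\sqrt\Sigma)$, the variance of $k_{in}-k_{out}$ is asymptotic to $(1-r)\Sigma$, so communities become better defined as $r$ grows. If $k$ is given variance $(1+r)\Sigma$, then $k_{in}$ and $k_{out}$ asymptotically have Poisson variances and correlation coefficient $r$.

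Here $B=\rho\,[c\,\mathrm{Id}+(1-c)ww^T/\Sigma]$, so the two meanings of $\rho$ agree. The characteristic polynomial of $BJ$ is
\begin{equation}
x^2-\theta(\rho+r)x+r\rho .
\label{eq:char}
\end{equation}

\begin{theorem}\label{th:exact}
Fix $-1<r\le1/3$. There is $\Sigma_0(r)$ such that the following holds in every urn ensemble with $\Sigma\ge\Sigma_0(r)$. Communities are detectable if $\Delta>\Delta_c$, and undetectable if $0\le\Delta\le\Delta_c$, where
\begin{equation}
\Delta_c=(1+r)\,\frac{\Sigma\sqrt\rho}{\rho+r}\sim(1+r)\sqrt\Sigma .
\label{eq:thresh}
\end{equation}
\end{theorem}

{\it Proof.} If $\Delta>\Delta_c$, the polynomial~(\ref{eq:char}) is negative at $\sqrt\rho$. The vector $w$ is an eigenvector of $BJ$ only for $r=0$, and then its eigenvalue is the nonzero root $\rho\theta$. So $\lambda>\sqrt\rho$, and Theorem~\ref{th:alg} applies.

From now on $0\le\Delta\le\Delta_c$. The polynomial is then nonnegative at $\pm\sqrt\rho$ and $|r\rho|<\rho$, so both roots have modulus at most $\sqrt\rho$. We use a second moment argument, as in~\cite{MNS1,BMNN}. The new difficulty is that the links of a node are dependent.

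{\it Step 1: reduction to an entropy inequality.} A \emph{star} is $X=(\sigma_0,\tau_1,\dots,\tau_k)$, where, given $k$, the label $\sigma_0$ is uniform and $\tau$ independently has law $\pi_k$. Let $\mu$ be a coupling of two stars $X,X'$ with the same $k$. Bias $\mu$ by $k$, choose $j\le k$ uniformly, and put $\sigma_1=\sigma_0\tau_j$ and $\sigma_1'=\sigma_0'\tau_j'$. Let $e$ be the law of $(\sigma_0,\sigma_1,\sigma_0',\sigma_1')$. Both of its single-star marginals are $e_1=(1+\theta\sigma_0\sigma_1)/4$. Call $\mu$ \emph{admissible} if $e$ is invariant under exchange of the ends $0$ and $1$. Write $D$ for relative entropy and $I$ for mutual information, and set
\[
\Phi(\mu)=\frac\Sigma2D(e\,\|\,e_1\otimes e_1)-I(X;X'\mid k).
\]
We will prove the following claim.
\begin{equation}
\text{For large $\Sigma$ and admissible $\mu$: }\ \Phi(\mu)<0\ \text{ unless }\ I(X;X'\mid k)=0.
\label{eq:claim}
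\end{equation}

To see that this suffices, fix the total degrees, and let $Q$ be the uniform law on all pairings of the half-edges. Let $Z$ count the labellings under which both groups have the prescribed list. Our ensemble is uniform on the valid pairs (pairing, labelling). So the observed pairing has density $Z/\E_QZ$, and the posterior is uniform on the $Z$ labellings. Let $Z_\eps$ count pairs of them with overlap at least $\eps$. Under the ensemble, the event $Z\le e^{-\eps' n}\E_QZ$ has probability at most $e^{-\eps' n}$. Hence, for all $\eps'>0$,
\begin{equation}
\Pr(|\sigma\cdot\sigma'|\ge\eps n)\le e^{-\eps' n}+e^{\eps' n}\,\E_QZ_\eps/(\E_QZ)^2 .
\label{eq:second}
\end{equation}

Write $\mathsf H$ for entropy. There are $e^{n\mathsf H(X,X'|k)+o(n)}$ ways to assign pairs of stars to the nodes with a given empirical law. By Stirling's formula, a uniform pairing is consistent with such an assignment with probability at most $e^{-n\Sigma\mathsf H(e)/2+o(n)}$, and only if $e$ is symmetric. The same count gives $\E_QZ=e^{n\mathsf H(X|k)-n\Sigma\mathsf H(e_1)/2+o(n)}$. There are polynomially many empirical laws. Averaging one over the orderings of the half-edges preserves $e$, does not decrease its entropy, and makes its marginals converge to the star law. By compactness, the ratio in Eq.~(\ref{eq:second}) is at most $e^{n\max\Phi+o(n)}$, the maximum being over admissible $\mu$ with $|\E_\mu\sigma_0\sigma_0'|\ge\eps$. This maximum is negative by~(\ref{eq:claim}). So Eqs.~(\ref{eq:second}) and~(\ref{eq:replica}) give undetectability.

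We prove~(\ref{eq:claim}) by contradiction. Take a sequence of ensembles with $\Sigma\to\infty$, and admissible couplings with $\Phi\ge0$ and $I(X;X'\mid k)>0$. All limits below refer to this sequence or to subsequences. We may assume that $\delta=\theta\sqrt\Sigma$ converges, with limit in $[0,1+r]$. We use the same letter for a parameter and its limit.

{\it Step 2: two estimates for urns.} Let $\tilde\pi_k$ be the urn~(\ref{eq:urn}) with a parameter $\tilde\gamma$ between $0$ and $\gamma$, and suppose $-\Sigma\tilde\gamma\to\tilde r$. Put $t_j=(\tau_j-\theta)/\sqrt{1-\theta^2}$ and $M_j=\E_{\tilde\pi}\,t_1\cdots t_j$. The conditional mean of $t_{j+1}$ is $\tilde\gamma(t_1+\dots+t_j)/(1+j\tilde\gamma)$, and $t^2=1-2\theta t/\sqrt{1-\theta^2}$. So $M_0=1$, $M_1=0$ and
\[
M_{j+1}=\frac{j\tilde\gamma}{1+j\tilde\gamma}\Big(M_{j-1}-\frac{2\theta}{\sqrt{1-\theta^2}}M_j\Big).
\]
We have $|\tilde\gamma/(1+j\tilde\gamma)|\le1/\Sigma$ for $j\le k$ and large $\Sigma$. By induction, for any $\eps>0$ and large $\Sigma$,
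\[
|M_j|\le\sqrt{j!}\,\big((1+\eps)/\Sigma\big)^{j/2}\qquad(j\le k).
\]
For fixed $j$, the quantity $\Sigma^{j/2}M_j$ tends to $(j-1)!!(-\tilde r)^{j/2}$ if $j$ is even, and to $0$ if $j$ is odd.

For two independent samples of $\tilde\pi_k$, define
\[
Y_k(m,\omega)=\E\prod_{j\le k}\Big(1+\frac{m_1t_j+m_2t_j'}{\sqrt\Sigma}+\omega t_jt_j'\Big)
=\sum_{i+j+l\le k}\frac{k!\,M_{i+l}M_{j+l}}{(k-i-j-l)!}\,\frac{m_1^im_2^j\omega^l}{i!\,j!\,l!\,\Sigma^{(i+j)/2}} .
\]
Use $(i+l)!\le i!\,l!\,(1+\eps)^l(1+1/\eps)^i$. For bounded $m$, the general term is then at most $C^{i+j}((1+\eps)^3|\omega|)^l/\sqrt{i!j!}$. Thus, uniformly on compact subsets of $\mathbb C^2\times\{|\omega|<1\}$,
\begin{equation}
Y_k\to Y(m,\omega)=\frac1{\sqrt{1-\tilde r^2\omega^2}}\exp\frac{-\tilde r\,(m_1^2+m_2^2)+2\tilde r^2\omega m_1m_2}{2(1-\tilde r^2\omega^2)} .
\label{eq:Y}
\end{equation}
For $\tilde r\le0$, the limit is the Gaussian integral $\E\exp(m_1U+m_2U'+\omega UU')$, with $U,U'$ independent of variance $-\tilde r$. For other $\tilde r$ the formula follows by analytic continuation. The argument also applies to complex $\tilde\gamma$ with $\Sigma|\tilde\gamma-\gamma|$ less than a small constant.

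The second estimate concerns $D(\pi_k\|\tilde\pi_k)$. The two predictive probabilities~(\ref{eq:urn}) stay away from $0$ and $1$. They differ by
\[
(\gamma-\tilde\gamma)\sqrt{p(1-p)}\,\frac{t_1+\dots+t_j}{(1+j\gamma)(1+j\tilde\gamma)} .
\]
Under $\pi_k$, the sum $t_1+\dots+t_j$ has variance $j(1+j\gamma)/(1+\gamma)$ and fourth moment $O(\Sigma^2)$. The chain rule and Taylor's formula give, uniformly in $\tilde\gamma$,
\begin{equation}
2D(\pi_k\|\tilde\pi_k)=(1+o(1))(\gamma-\tilde\gamma)^2\sum_{j<k}\frac j{(1+j\gamma)(1+j\tilde\gamma)^2}.
\label{eq:KL}
\end{equation}

{\it Step 3: a variational bound.} Under $e$, the pair $v=(\sigma_0,\sigma_0')$ has law $\nu=(1+q\sigma_0\sigma_0')/4$ for some $q$. Its relative entropy from the uniform law is
\[
\iota(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}\ge\frac{q^2}2+\frac{q^4}{12}.
\]
Let $x_v$ be the law of $(\tau,\tau')=(\sigma_0\sigma_1,\sigma_0'\sigma_1')$ given $v$, and let $x^0$ be the law of two independent signs of mean $\theta$. Put $I_1=I(\sigma_0;\sigma_1)$ and $I_2=I(\sigma_0,\sigma_0';\sigma_1,\sigma_1')\ge I_1$. Then
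\[
D(e\|e_1\otimes e_1)=2\iota(q)+I_2-2I_1,\qquad \E_\nu D(x_v\|x^0)=\iota(q)+I_2-2I_1 .
\]

The marginals of $\mu$ are fixed. So $I(X;X'\mid k)+2\av{D(\pi_k\|\tilde\pi_k)}$ is the relative entropy of $\mu$ from two independent stars built with $\tilde\pi_k$. Choose numbers $h_v$ and laws $\tilde x_v$ on $\{\pm1\}^2$. Apply the inequality $D(\mu\|\mu')\ge\E_\mu\psi-\log\E_{\mu'}e^\psi$, for each $k$, to
\[
\psi=\frac{kh_v}\Sigma+\sum_{j\le k}\log\frac{\tilde x_v(\tau_j,\tau_j')}{x^0(\tau_j,\tau_j')} .
\]
This gives $\Phi\le F+2\av{D(\pi_k\|\tilde\pi_k)}$, where
\begin{equation}
F=-\frac\Sigma2(I_2-2I_1)+\Sigma\,\E_\nu D(x_v\|\tilde x_v)-\E_\nu h_v+\Big\langle\log\frac14\sum_ve^{kh_v/\Sigma}\,Y_k(\tilde m_v,\tilde\omega_v)\Big\rangle .
\label{eq:F}
\end{equation}
Here $\tilde m_v$ and $\tilde\omega_v$ are the means of $\sqrt\Sigma\,(t,t')$ and $tt'$ under $\tilde x_v$.

First take $\tilde\gamma=0$, so that $Y_k=1$, and take $\tilde x_v=x_v$. Pass to the limit and optimize over $h$. Since $\Phi\ge0$ and $\Sigma I_1\to\delta^2/2$, Eq.~(\ref{eq:KL}) gives
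\[
\iota(q)+\limsup\frac\Sigma2I_2\le\frac{\delta^2}2+\frac{r^2}2\max\Big(1,\frac1{1-r}\Big).
\]
So $\Sigma I_2$ is bounded. Using $I_2\ge I_1$ and $\delta\le1+r$, we also get $\iota(q)\le0.53<\log2$. Hence $q$ stays away from $\pm1$.

{\it Step 4: the limit of the bound.} Put $s_i=\sigma_i\sigma_i'$. The symmetric law $e$ is determined by $u=(q,y,\beta,g_1,g_2)$, where
\[
\sqrt\Sigma\,\E\sigma_0\sigma_1'=q\delta+(1-q^2)y,\qquad
\sqrt\Sigma\,(\E s_0s_1-q^2-\theta^2)=\beta,\qquad
\sqrt\Sigma\,\E(\sigma_0s_1,\sigma_0's_1)=(g_1,g_2).
\]
The point $u=0$ is exactly $e_1\otimes e_1$. By Pinsker's inequality $u$ is bounded, so we may assume that it converges.

Write $S_q$ for the $2\times2$ matrix with unit diagonal and off-diagonal entries $q$. The vector $(\sigma_i,\sigma_i',s_i)$ has covariance $S=S_q\oplus(1-q^2)$. Let $\Gamma$ be $\sqrt\Sigma$ times the cross-covariance of these vectors at the two ends. Then $\Sigma I_2\to\frac12\tr(\Gamma S^{-1})^2$. The upper block of $\Gamma S^{-1}$ has eigenvalues $\delta+(1-q)y$ and $\delta-(1+q)y$. Therefore
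\[
-\frac\Sigma2(I_2-2I_1)\to\delta qy-\frac{(1+q^2)y^2}2-\frac{\beta^2}{4(1-q^2)^2}-\frac{g^TS_q^{-1}g}{2(1-q^2)} .
\]
Let $m_v$ and $\omega_v$ be the means of $\sqrt\Sigma\,(t,t')$ and $tt'$ under $x_v$. Regression on $(\sigma_0,\sigma_0',s_0)$ is exact, because these variables and the constant span all functions of $v$. It gives
\[
\omega_v\to qs_0,\qquad \E_\nu|m_v|^2\to2(1-q^2)y^2+\frac{|g|^2}{1-q^2}.
\]

Now take $\tilde x_v\propto x_v\exp[(\zeta_v\cdot(t,t')+\zeta_v'tt')/\sqrt\Sigma]$, with $\zeta_v\in\mathbb R^2$ and $\zeta_v'\in\mathbb R$. In the limit,
\[
\Sigma D(x_v\|\tilde x_v)=\tfrac12\big[\zeta_v^TS_{\omega_v}\zeta_v+(1-q^2)\zeta_v'^2\big],\qquad \tilde m_v=m_v+S_{\omega_v}\zeta_v,\qquad\tilde\omega_v=\omega_v .
\]
Put $\eta=\tilde r/(1-\tilde r)$. By Eq.~(\ref{eq:Y}), the limit of $F$ is stationary at $\zeta_v=\eta m_v$, $\zeta_v'=0$, $e^{h_v}\propto\nu(v)/Y(\tilde m_v,\omega_v)$. There the last three terms of Eq.~(\ref{eq:F}) add up to
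\[
-\iota(q)-\tfrac12\log(1-\tilde r^2q^2)-\tfrac\eta2\E_\nu|m_v|^2 .
\]
The stationary value is thus
\begin{equation}
\begin{split}
G(u)={}&-\iota(q)-\tfrac12\log(1-\tilde r^2q^2)+\delta qy-\tfrac12\big[1+2\eta+(1-2\eta)q^2\big]y^2\\
&-\frac{\beta^2}{4(1-q^2)^2}-\frac{g^T(S_q^{-1}+\eta\,\mathrm{Id})g}{2(1-q^2)} .
\end{split}
\label{eq:G}
\end{equation}

If $r\ge0$, choose $\tilde\gamma=\gamma$ and put $\Theta=0$. If $r<0$, choose $\tilde\gamma=\gamma(1-q^2)$ and put $\Theta=r^2/2+1/48$. By Eq.~(\ref{eq:KL}), in both cases $\Phi\le F+\Theta q^4$ for large $\Sigma$.

In both cases $r\le\tilde r\le1/3$, so $-1/2<\eta\le1/2$. Hence $G$ is a strictly concave quadratic function of $(y,\beta,g)$, and the bracket in Eq.~(\ref{eq:G}) is at least $(1+r)/(1-r)$. Let $\varphi(q)$ be the maximum of $G+\Theta q^4$ over $(y,\beta,g)$. Using $\delta\le1+r$,
\[
\varphi(q)\le-\frac{r^2q^2}2-\frac{q^4}{12}-\frac12\log(1-\tilde r^2q^2)+\Theta q^4 .
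\]
For $r\ge0$, the logarithmic term is at most $r^2q^2/2+q^4/288$. For $r<0$, the inequality $-\log(1-z)\le z/(1-z)$ bounds it by $r^2q^2(1-q^2)/2$. In both cases
\begin{equation}
\varphi(q)\le-q^4/16 .
\label{eq:phi}
\end{equation}
At $q=0$ the maximum is attained only at $y=\beta=g=0$. Since $\Phi\ge0$, we conclude that $u\to0$.

{\it Step 5: the neighbourhood of $u=0$.} Adding a constant to $h$ does not change $F$, so let $\sum_vh_v=0$. On a fixed complex neighbourhood of the origin in $(u,\zeta,\zeta',h)$, the functions $F$ are holomorphic and converge uniformly. For the last term of Eq.~(\ref{eq:F}) this is Step~2. For $\Sigma I_2$ and $\Sigma D(x_v\|\tilde x_v)$ it follows by Taylor expansion in $\Sigma^{-1/2}$, since the terms of order zero and one vanish.

At the origin, the limit has a positive definite Hessian in $(\zeta,\zeta',h)$, because $r<1$. By the implicit function theorem, $F+\Theta q^4$ has an analytic stationary value $\Psi(u)$ with respect to these variables, on a fixed neighbourhood of $u=0$. It converges with all derivatives to $G+\Theta q^4$, and $\Phi\le\Psi(u)$.

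We now compute the second-order expansion of $\Psi$ exactly, at finite $\Sigma$. First let $\tilde\gamma=\gamma$. The variables $(\zeta,\zeta',h)$ parametrize, up to constants, all small functions $\psi_0$ of the four labels of an edge. So the stationary value of $F$ is $\frac\Sigma2D(e\|e_1\otimes e_1)$ minus the Legendre transform, at $\Sigma e$, of
\[
\Lambda(\psi_0)=\Big\langle\log\E\exp\sum_{j\le k}\psi_0(\text{edge }j)\Big\rangle ,
\]
where the expectation is over independent stars.

The functions $(f_0,f_1,f_2,f_3)=(1,\sigma_0,\sigma_0t,t)$ are orthonormal under $e_1$. On two different edges of a star, $\E f_if_j$ vanishes for $i\ne j$, and it equals $c_i$ for $i=j$, where $(c_0,c_1,c_2,c_3)=(1,1,c,c)$. So, on the nonconstant functions $f_if_j'$, the Hessian of $\Lambda$ at $0$ is diagonal, with entries $\Sigma(1+\rho c_ic_j)>0$. Let $f=(\E_ef_if_j')_{1\le i,j\le3}$; the other nonconstant moments vanish. With $C=\operatorname{diag}(1,c,c)$ and $\mathcal N=\rho\,C\otimes C$, the expansion is
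\begin{equation}
\frac\Sigma4|f|^2-\frac\Sigma2f^T(1+\mathcal N)^{-1}f=-\frac\Sigma4f^T(1-\mathcal N)(1+\mathcal N)^{-1}f .
\label{eq:hess}
\end{equation}
For every fixed $\tilde\gamma$, the same argument shows that the stationary value is $O(|u|^2)$. So replacing $\gamma$ by $\gamma(1-q^2)$ changes it only by $O(|u|^4)$.

Exchanging the ends of an edge acts on $(f_1,f_2,f_3)$ by the orthogonal involution
\[
O=\begin{pmatrix}\theta&\sqrt{1-\theta^2}\\ \sqrt{1-\theta^2}&-\theta\end{pmatrix}\oplus1 .
\]
Symmetry of $e$ means $\mathcal Of=f$, where $\mathcal O=O\otimes O$. The eigenvalues of $\rho\,OC$ are $-r$ and the roots of~(\ref{eq:char}). Hence $\mathcal{ON}$ has spectral radius at most one.

For $0\le z<1$, consider the form $(1-z\mathcal N)(1+z\mathcal N)^{-1}$ on the subspace $\mathcal Of=f$. If it were degenerate, there would be $\hat f\ne0$ with
\[
\mathcal O(1+z\mathcal N)\hat f=(1+z\mathcal N)\hat f,\qquad\mathcal O(1-z\mathcal N)\hat f=-(1-z\mathcal N)\hat f .
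\]
Subtracting gives $z\mathcal{ON}\hat f=\hat f$, which is impossible. The form is positive at $z=0$, so it is positive for all $z<1$ and nonnegative at $z=1$. By Eq.~(\ref{eq:hess}), $\Psi$ vanishes at $0$ together with its gradient, and its Hessian there is negative semidefinite.

For large $\Sigma$, the function $\Psi$ is strictly concave in $(y,\beta,g)$ on a fixed neighbourhood of $0$. Its maximum $\varphi_\Sigma(q)$ over these variables is analytic and converges to $\varphi$ with all derivatives. It is even, by the symmetry $\sigma'\to-\sigma'$. We have just shown that $\varphi_\Sigma(0)=0$ and $\varphi_\Sigma''(0)\le0$. By Eq.~(\ref{eq:phi}), either $\varphi''(0)<0$ or $\varphi''''(0)<0$. In both cases Taylor's formula gives $\varphi_\Sigma(q)<0$ on a fixed punctured neighbourhood of $0$, for large $\Sigma$.

Thus $\Phi\ge0$ forces $q=0$, and then $u=0$ by strict concavity. But at $u=0$ we have $\Phi=-I(X;X'\mid k)<0$. This contradiction proves~(\ref{eq:claim}) and the theorem. \done

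\

\noindent {\it Maximal positive correlation}. The best-defined communities of~\cite{Radicchi} are obtained by sorting both degree sequences in increasing order. The pairs $(k^{in}_i,k^{out}_i)$ then form a chain, so the total degree of a node determines its internal degree. Whenever this happens, the observer can write down the matrix
\begin{equation}
\mathcal M=A-\operatorname{diag}(k_v^{in}-k_v^{out}),\qquad\text{and}\qquad\mathcal M\sigma=0 .
\label{eq:M}
\end{equation}
Here $A$ is the adjacency matrix, with loops counted twice.

When all nodes have the same two degrees, Eq.~(\ref{eq:M}) says that $\sigma$ is an eigenvector of $A$. In that regular case, Brito {\it et al.}~\cite{Brito} proved efficient recovery for $\Delta^2>4(\Sigma-1)$, when both degrees are at least three. Barucca~\cite{Barucca} proposed to use the exact eigenvector below this bound, and conjectured that efficient recovery is always possible for $\Delta>0$; see also~\cite[Remark 1.2]{BBKMW}. With irregular degrees the kernel of $\mathcal M$ can have dimension proportional to $n$, so it cannot simply be searched.

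\begin{theorem}\label{th:pos}
Suppose that, within the list, $k^{in}$ is a function of the total degree.

(a) Communities are detectable if $\rho>1$, whatever the value of $\Delta$. They are undetectable if $\rho<1$.

(b) Fix $c_0,\eps\in(0,1)$. Call a node typical if $k^{in}\ge c_0\Sigma$ and $k\le\Sigma/c_0$, and suppose that $\av{(k+\Sigma)\one_{\rm atypical}}<1$. If $\Sigma\ge\Sigma_1(c_0,\eps)$, a polynomial-time algorithm has overlap at least $1-\eps$ w.h.p.
\end{theorem}

The value $\rho=1$ is the percolation threshold of the limiting tree. For sorted Poisson sequences, $\xi\ge ab$ and hence $\rho\ge\Sigma$. So part~(a) applies to them for all $\Sigma>1$. For large $\Sigma$, part~(b) applies with $c_0=1/4$ for all $0\le\Delta<\Sigma$.

The proof fixes the labels of a few nodes and solves Eq.~(\ref{eq:M}) for the others. It combines the pinning idea used for sparse linear systems in~\cite{Rank} with a switching of edges. Draw independent uniform half-edges $h_1,h_2,\dots$, and let $S_t$ be the set of endpoints of the edges containing the first $t$. Put
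\[
\mathcal K_t=\{x\in\ker\mathcal M:\ x=0\text{ on }S_t\},\qquad U_t=\{v:\ x_v\neq0\text{ for some }x\in\mathcal K_t\}.
\]
Every solution of $\mathcal Mx=0$ that agrees with $\sigma$ on $S_t$ agrees with $\sigma$ outside $U_t$.

\begin{lemma}\label{lem:pin}
For every $\alpha>0$ there is $T_0$ such that the following holds for $T\ge T_0$ and large $N$. With probability at least $1-\alpha$, one can delete at most $\alpha n$ edges so that the subgraph induced by $U_{2T}$ has no component with more than $\alpha n$ nodes.
\end{lemma}

{\it Proof.} For a half-edge $h$, let $V_t(h)$ be the span of the two coordinates at the ends of its edge, viewed as linear forms on $\mathcal K_t$. Call $h$ and its edge \emph{free} if $\dim V_t(h)=2$. The fraction $\phi_t$ of free half-edges is nonincreasing in $t$. For new independent uniform half-edges $h,h'$, put
\[
D_t=\E\dim\big(V_t(h)\cap V_t(h')\big)=\E\dim V_t(h)-\E\dim V_{t+1}(h).
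\]
The equality holds because $\mathcal K_{t+1}$ is the annihilator of $V_t(h_{t+1})$. It shows that $\sum_tD_t\le2$.

Half-edges fall into four classes, according to their group and to whether they are internal. With probability at least $\E\phi_t^2/4$, both $h$ and $h'$ are free and belong to the same class. On this event, either $V_t(h)\cap V_t(h')\ne0$, which has probability at most $D_t$, or the four coordinates are linearly independent on $\mathcal K_t$.

Consider the second case. Let the edges be $ij$ and $i'j'$, with $h$ at $i$ and $h'$ at $i'$. Exchange the partners of $h$ and $h'$. For half-edges of the same class on distinct edges, this operation is a measure-preserving involution. It leaves $S_t$ unchanged, since free edges are not pinned. With $e_i$ the coordinate vectors, it replaces $\mathcal M$ by
\[
\mathcal M'=\mathcal M-zz'^T-z'z^T,\qquad z=e_i-e_{i'},\quad z'=e_j-e_{j'} .
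\]
If $\mathcal M'x=0$, then $\mathcal Mx=(z'\cdot x)z+(z\cdot x)z'$. This vector is orthogonal to $\ker\mathcal M$, because $\mathcal M$ is symmetric. Since $z$ and $z'$ are independent as forms on $\ker\mathcal M$, we get $z\cdot x=z'\cdot x=0$.

So the new space $\mathcal K_t$ is the old one restricted by $x_i=x_{i'}$ and $x_j=x_{j'}$. After the switching, $V_t(h)$ and $V_t(h')$ therefore coincide and have dimension two. It follows that the second case has probability at most $D_t/2$. Thus $\E\phi_t^2\le6D_t$, and summing over $t\le T$ gives
\begin{equation}
\E\phi_T^2\le\frac{12}{T+1}.
\label{eq:free}
\end{equation}

Delete the edges that are free at time $T$. By Eq.~(\ref{eq:free}), if $T$ is large, there are at most $\alpha n$ of them with probability at least $1-\alpha/2$. In each component of what remains on $U_T$, the coordinates are nonzero multiples of each other on $\mathcal K_T$. A component that receives one of $h_{T+1},\dots,h_{2T}$ is therefore disjoint from $U_{2T}$. The probability that some component with more than $\alpha n$ nodes is missed is at most $\alpha^{-1}e^{-\alpha T/(2\Sigma)}$, which is less than $\alpha/2$ for large $T$. \done

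\medskip

{\it Proof of Theorem~\ref{th:pos}.} Write $U=U_{2T}$. Consider each of the at most $2^{4T}$ sign assignments on $S_{2T}$ that extend to a solution of $\mathcal Mx=0$. Compute one such solution, and form a \emph{candidate} that equals $\operatorname{sign}x$ outside $U$ and zero on $U$. Here $\operatorname{sign}0=1$. One candidate equals $\sigma$ outside $U$.

(a) Let $\rho>1$. The span of the candidates has bounded dimension, and the projection of $\sigma$ on it has squared norm at least $n-|U|$. So it suffices to show that $n-|U|$ is at least a constant times $n$, with probability close to one.

The unsigned walk counts grow at rate $\rho>\sqrt\rho$. The construction leading to Eq.~(\ref{eq:signal}) therefore gives a matrix $H$ with $\one^TH\one\ge4Rn$ w.h.p. Put $c_1=R/(2(\ell+1)K^\ell)$, and delete any set of at most $c_1n$ nodes. Give independent uniform signs to the remaining components and to the deleted nodes, and call the resulting vector $z$. At most $Rn/2$ counted walks meet a deleted node, so $z^THz\ge3Rn$ and $\|\Pi z\|^2\ge Rn/K^\ell$. On the other hand, the mean of $\|\Pi z\|^2$ over the signs is at most $\rank\Pi$ times the size of the largest component. By Lemma~\ref{lem:out}, for each $\eps>0$ there is thus $c_2>0$ such that, with probability at least $1-\eps$, every such deletion leaves a component with at least $c_2n$ nodes.

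Apply Lemma~\ref{lem:pin} with $\alpha<\min(\eps,c_2,c_1/2)$. If $n-|U|\le c_1n/2$, we could delete the nodes outside $U$ and one endpoint of each of the edges given by the lemma, and no component with $c_2n$ nodes would remain. So $n-|U|>c_1n/2$ with probability at least $1-2\eps$.

Now let $\rho<1$, so that the limiting tree is finite. Reveal which edges are internal. Put two nodes in the same class if their components, rooted at them and with edge types marked, are isomorphic. By local convergence, all but $\eps n$ nodes lie in finitely many classes of linear size with bounded components. By the symmetry of the two groups, the mean of $\sigma$ on each of these classes tends to zero in probability. Exchanging the labellings of two isomorphic components preserves the posterior. Let $u$ lie in one of the classes and $v$ in another bounded component. Then $\E[\sigma_u\sigma_v\mid\text{data}]$ changes by $o(1)$ when $\sigma_u$ is replaced by its class mean, so it tends to zero. Eq.~(\ref{eq:replica}) gives undetectability.

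(b) Take $T=\lfloor\log\log n\rfloor$, so that Lemma~\ref{lem:pin} holds with $\alpha\to0$. Replace the zeros of each candidate by $+1$. Output any resulting vector $y$ that passes the test
\begin{equation}
|\one\cdot y|\le\eps n/2,\qquad\|\mathcal My\|_1\le\Sigma^{1/5}n .
\label{eq:test}
\end{equation}
For large $N$, the atypical nodes number at most $n/\Sigma$ and carry at most $n$ half-edges.

We first show that the correct candidate passes. Put $\beta_0=\Sigma^{-5/6}$, and fix two disjoint sets of $\lceil\beta_0n\rceil$ typical nodes in the same group. Pair the internal half-edges of the first set one at a time. In each of the first $c_0\beta_0\Sigma n/2$ steps, the partner lies in the second set with conditional probability at least $c_0\beta_0/2$. By Chernoff's bound, the two sets are joined by at least $c_0^2\beta_0^2\Sigma n/8$ edges, except with probability $e^{-c_0^2\beta_0^2\Sigma n/32}$. There are $e^{O(\beta_0n\log\Sigma)}$ pairs of sets, and $\beta_0\Sigma=\Sigma^{1/6}$. So, for large $\Sigma$, w.h.p.\ this holds for all pairs.

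If $U$ contained $3\beta_0n$ typical nodes of one group, the components given by Lemma~\ref{lem:pin} could be sorted into two families containing two such sets, with only $o(n)$ edges between them. Hence w.h.p.\ $|U|=O(\Sigma^{-5/6})n$, and the degrees in $U$ sum to $O(\Sigma^{1/6})n$. The correct candidate differs from $\sigma$ only on $U$, so it satisfies~(\ref{eq:test}).

We next show that w.h.p.\ no vector with overlap below $1-\eps$ passes. Fix such a $y$ with $|\one\cdot y|\le\eps n/2$. Its mean on the first group has modulus at most $1-\eps/2$. So each sign occurs on at least $\eps N/5$ typical nodes of that group. Condition on the external edges, and put $\vartheta=c_0^2\eps/20$. Repeat $\vartheta N$ times the following step: choose a typical node $v$ of the first group with at least $c_0\Sigma/2$ unpaired internal half-edges, and pair all of them.

These steps use at most $c_0\eps\Sigma N/10$ half-edges. So a suitable node always exists, and each sign keeps a fraction at least $c_0\eps/20$ of the unpaired internal half-edges of the group. Given the past, $(\mathcal My)_v$ is within $o(1)$ in total variation of a constant plus a sum of at least $c_0\Sigma/2$ independent, identically distributed signs, whose mean is bounded away from $\pm1$. Thus $|(\mathcal My)_v|\le\Sigma^{1/4}$ has conditional probability at most $C\Sigma^{-1/4}$, with $C=C(c_0,\eps)$.

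If $y$ passes the test and $\Sigma$ is large, this event occurs in at least half of the steps. That has probability at most $2^{\vartheta N}(C\Sigma^{-1/4})^{\vartheta N/2}\le3^{-n}$ for large $\Sigma$. A union bound over the $2^n$ vectors finishes the proof. \done

\

\noindent {\it Maximal negative correlation}. When two Poisson sequences are sorted in opposite orders, the simulations of~\cite{Radicchi} showed no threshold, a fact that the eigenvalue formula of that paper did not capture. Theorem~\ref{th:alg} accounts for it, up to a term that vanishes for large $\Sigma$.

\begin{corollary}
Let $k_{in}$ and $k_{out}$ be Poisson, with any coupling, and let $\Delta>0$. Communities are detectable if
\begin{equation}
\Delta>(1+\rho-\Sigma)\sqrt\rho,\qquad\text{where}\quad\rho=\frac\Sigma2+\sqrt{\frac{\Delta^2}4+\frac{\xi^2}{ab}} .
\label{eq:poisson}
\end{equation}
For oppositely sorted sequences and large $\Sigma$, this holds whenever $\Delta\ge C/\sqrt\Sigma$, where $C$ is an absolute constant.
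\end{corollary}

{\it Proof.} The matrix $BJ$ has trace $\Delta$ and determinant $\xi^2/(ab)-ab=\rho(\rho-\Sigma)$. Condition~(\ref{eq:poisson}) says that its characteristic polynomial is negative at $\sqrt\rho$. The vector $w$ is an eigenvector only if $\xi=ab$, and then its eigenvalue is the nonzero root $\Delta$. So $\lambda>\sqrt\rho$, and Theorem~\ref{th:alg} applies.

Let $r=(\xi-ab)/\sqrt{ab}$ be the correlation coefficient. We have
\[
(\rho-\Sigma/2)^2=(\Sigma/2+r)^2-r(\Sigma-2\sqrt{ab}),
\]
so $\rho-\Sigma=r+O(\Delta^2/\Sigma^2)$. This settles the case $\Delta>\Sigma/2$. Otherwise $a,b\ge\Sigma/4$. By Rio's theorem~\cite{Rio}, a standardized sum of $j$ independent copies of a variable with bounded standardized fourth moment can be coupled to a standard normal with error $O(j^{-1/2})$ in $L^2$. Couple the two standardized degrees to opposite normals in this way. Opposite sorting minimizes the correlation, so it has $1+r=O(1/\Sigma)$. The right side of the inequality in~(\ref{eq:poisson}) is then $O(\Sigma^{-1/2}+\Delta^2\Sigma^{-3/2})$, which is less than $\Delta$. \done

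\

\noindent In summary, detectability is not monotone in the quality of communities. In the urn ensembles of Theorem~\ref{th:exact}, reducing the spread of $k_{in}-k_{out}$ at fixed $\Delta$ can turn detectable communities into communities that no method can find. Eq.~(\ref{eq:thresh}) says that the threshold depends on the variance of this difference, as Radicchi anticipated, and it gives the dependence exactly. When the spread vanishes given the total degree, every node instead supplies an exact linear equation, and only the percolation threshold remains. We have not located the change between these behaviours: the threshold for $1/3<r<1$ remains open. Our impossibility result also requires the urn law and a large average degree, and we have not treated more than two groups. Theorem~\ref{th:pos} relies on exact constraints. We make no claim for noisy versions, for which detection is conjectured to be computationally hard below the spectral threshold in the regular case~\cite{BBKMW}.

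\

\noindent These results also bear on the design of benchmarks. The Lancichinetti--Fortunato--Radicchi recipe~\cite{LFR} makes the internal degree of each node a fixed fraction of its total degree. Consider its version with two equal groups, uniform pairing and deterministic rounding. Theorem~\ref{th:pos} applies to it, so above percolation its communities can be detected by linear algebra for every mixing parameter strictly between zero and one, including one half. The point at which an algorithm fails on such a benchmark is therefore a property of that algorithm. The urn ensembles of Theorem~\ref{th:exact} offer an alternative in which the quality of communities can be tuned and the true limit of detection is known.

\end{document}
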